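\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Fast Parameter Estimation\\ from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a structured parameter $\theta^*$ from observations $y_i=f(\ip{x_i}{\theta^*})$, where the features are Gaussian and $f$ is unknown. Oymak and Soltanolkotabi showed that projected gradient descent converges linearly to a small neighborhood of a multiple of $\theta^*$, with explicit constants, for convex and nonconvex constraints alike. We give a short proof of their theorem from a single lemma, which controls both the rate and the effect of the nonlinearity. The lemma is proved in full from Gaussian integration by parts and Gaussian concentration. No min--max comparison, chaining, or projection onto cones is used. The sample size, rate and radius are the original ones, and the failure probability is slightly smaller.
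\end{abstract}

\section{Introduction}

Linear models are often fitted to data that are not linear. Suppose that the features $x_1,\dots,x_n\in\R^p$ form the rows of a matrix $X$, and that the responses follow the single index model
\[
y_i=f(\ip{x_i}{\theta^*}),\qquad i=1,\dots,n,
\]
abbreviated $y=f(X\theta^*)$. Without knowing $f$, one can still attempt to solve
\begin{equation}\label{main}
\min_{\theta\in\R^p}\ \tfrac12\|y-X\theta\|^2\quad\text{subject to}\quad \Rc(\theta)\le R,
\end{equation}
where the regularizer $\Rc$ expresses prior knowledge such as sparsity. The main theorem of Oymak and Soltanolkotabi \cite[Theorem 3.1]{OS} says how quickly and how accurately projected gradient descent on \eqref{main} finds a multiple of $\theta^*$.

Their proof combines a lemma on the nonlinearity with five results imported from \cite{ORS}. One of these, a restricted eigenvalue bound, carries most of the difficulty. In this paper we prove the theorem without quoting any of them. The three uniform estimates that we need are the same inequality for a Lipschitz function of $Xv$, applied to the norm, to minus the norm, and to a linear form. That inequality comes from the sign of one derivative. Section \ref{sec:proofs} contains the entire argument.

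\section{Measures of sample size and nonlinearity}

We use the quantities of \cite{OS}. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Bc^p$ is the unit ball of $\R^p$, and $g\in\R^n$ and $z\in\R^p$ are standard Gaussian vectors. Put
\[
\phi(s)=\sqrt2\,\frac{\Gamma(\frac{s+1}{2})}{\Gamma(\frac s2)}\quad(s>0),\qquad b_n=\phi(n)=\E\|g\|\approx\sqrt n .
\]
The first two definitions describe how far $f$ is from being linear.

\begin{definition}[Nonlinearity parameters]
For a standard normal scalar $\xi$, let
\[
\mu=\E[\xi f(\xi)],\qquad \sigma^2=\E[(f(\xi)-\mu\xi)^2],\qquad \gamma^2=\E[\xi^2(f(\xi)-\mu\xi)^2].
\]
These quantities are assumed to be finite.
\end{definition}

\begin{definition}[Concentration probability function]\label{defprob}
For $\eta>0$, let
\[
p(\eta)=\Pro\big(\|f(g)-\mu g\|>\eta b_n\sigma\big)+\Pro\Big(|\ip{g}{f(g)-\mu g}|>\eta\frac{b_n^2}{\sqrt n}\gamma\Big).
\]
\end{definition}

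The next two describe how much the regularizer restricts the search.

\begin{definition}[Gaussian width]
For a nonempty bounded set $S\subset\R^p$, let $\omega(S)=\E\sup_{v\in S}\ip zv$.
\end{definition}

\begin{definition}[Minimal number of samples]
Let $\Dc=\{h:\Rc(\mu\theta^*+h)\le\Rc(\mu\theta^*)\}$ be the descent set, and let $\Cc$ be a closed cone containing $\Dc$, not necessarily convex. Write $\omega=\omega(\Cc\cap\Bc^p)$. For $t>0$, the real number $n_0$ is defined by $\phi(n_0)=\omega+t$. Thus $n_0\approx(\omega+t)^2$.
\end{definition}

\section{Convergence rate of projected gradient descent}

Let $\Kc=\{\theta:\Rc(\theta)\le\Rc(\mu\theta^*)\}$, assumed closed so that projections exist. Projected gradient descent is the iteration
\begin{equation}\label{PGD}
\theta_{\tau+1}=\mathcal P_{\Kc}\Big(\theta_\tau+\frac1{b_n^2}X^T(y-X\theta_\tau)\Big),
\end{equation}
where $\mathcal P_{\Kc}$ returns any nearest point of $\Kc$.

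\begin{theorem}\label{thm}
Let $\|\theta^*\|=1$, let $X\in\R^{n\times p}$ have i.i.d.\ $\mathcal N(0,1)$ entries, and let $y=f(X\theta^*)$. Set $\kappa=1$ if $\Rc$ is convex and $\kappa=2$ otherwise. Assume that
\[
n\ge 8\kappa^2n_0,\qquad\text{and put}\qquad \rho=\sqrt{8\kappa^2\frac{n_0}{n}}.
\]
Fix any $\theta_0\in\R^p$ and $\eta>0$. With probability at least $1-p(\eta)-3e^{-t^2/8}$, the iterates \eqref{PGD} satisfy, for all $\tau\ge0$,
\begin{equation}\label{bound}
\|\theta_\tau-\mu\theta^*\|\le\rho^\tau\|\theta_0-\mu\theta^*\|+\kappa\Big(\sum_{k=0}^{\tau-1}\rho^k\Big)\frac{\eta(\sigma\sqrt{n_0}+\gamma)}{\sqrt n}.
\end{equation}
\end{theorem}

Bounding the sum by $1/(1-\rho)$ gives \cite[Theorem 3.1]{OS}, with $3e^{-t^2/8}$ in place of $10e^{-t^2/8}$. (The term $\mu\theta_0$ on the left side of that statement is a misprint for $\mu\theta^*$.)

The theorem in \cite{OS} is stated for any starting point, but its proof uses $\theta_0-\mu\theta^*\in\Cc$, which can fail when $\theta_0\notin\Kc$. Our proof covers this case. Its good event serves the prescribed $\theta_0$ and all starting points in $\Kc$ at once.\footnote{No such event can serve all of $\R^p$. Let $f$ be the identity, $\Rc$ the distance to the line $\R\theta^*$, and $\Cc$ that line. Put $q=(I-X^TX/b_n^2)\theta^*$. From $\theta_0=\theta^*+q$, the first step multiplies the norm of the error by $\|q\|$. For fixed $n$ this tends to infinity in probability as $p\to\infty$, whereas $n_0$ does not depend on $p$.}

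\section{Prior Art}

Plan and Vershynin \cite{PV} and Thrampoulidis, Abbasi and Hassibi \cite{TAH} analyzed the minimizer of \eqref{main} for convex constraints by regarding the nonlinearity as noise. Three lines of work bear directly on our proof.

\begin{itemize}
\item \textbf{The original argument:} The proof in \cite{OS} takes from Oymak, Recht and Soltanolkotabi \cite{ORS} three lemmas on projections, a restricted eigenvalue bound, and an inequality for the Gamma function. The eigenvalue bound rests in turn on polarization and a two-sided variant of Gordon's theorem \cite{Gor}. We keep the one-step recursion and the use of polarization from these papers. We also keep the splitting of the noise term along $\theta^*$ from \cite{OS,PV}.

\item \textbf{Bounds with unspecified constants:} The matrix deviation inequality \cite{LMPV} yields restricted eigenvalue bounds quickly, but it relies on the majorizing measure theorem. Abdalla, Balan and Chen \cite{ABC} analyze projected gradient descent uniformly over signals, for piecewise Lipschitz $f$. Both results involve unspecified constants, so neither gives Theorem \ref{thm}.

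\item \textbf{Comparison for Lipschitz functions:} Khaoulani \cite{Kha} showed that the inequalities of Chevet and Gordon follow from one comparison for Lipschitz functions, applied to a norm and to its negative. The comparison in Lemma \ref{key} is a form of that result, and we do not claim it as new. Our short derivation uses the smooth maximum, as in Chatterjee \cite{Cha}, and the variance-matching scalar of \cite{Gor}.
\end{itemize}

Our contribution is to reduce the whole proof to this one computation, as follows.

\begin{itemize}
\item \textbf{One lemma:} Lemma \ref{key} supplies the upper deviation bound, the lower deviation bound and the noise bound. It leaves enough room to handle an infeasible start by adding one point to the index set.

\item \textbf{No projection lemmas:} The factor $\kappa$ comes from expanding a square, a device familiar from hard thresholding \cite{Fou}. We never project onto $\Cc$.

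\item \textbf{Elementary constants:} The constant $\sqrt8$ follows from Cauchy--Schwarz with no case distinction. The Gamma function inequality is Jensen's inequality for a Beta variable.
\end{itemize}

\section{Conclusion and future directions}

Theorem \ref{thm}, constants included, needs only one Gaussian interpolation, concentration, and the definition of a nearest point. We leave two matters aside.
\begin{itemize}
\item \textbf{The best rate:} Polarization bounds two deviations separately, which may be wasteful. We do not know the smallest constant that can replace $8$.
\item \textbf{Other algorithms:} The stochastic and proximal schemes of \cite{OS} are not treated here. It would be interesting to know whether Lemma \ref{key} can remove the resampling from the proximal analysis.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We quote two textbook facts. The first is Gaussian concentration \cite[Theorems 3.20 and 5.6]{BLM}. If $Z$ is a $1$-Lipschitz function of a standard Gaussian vector, then
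\begin{equation}\label{conc}
\operatorname{Var}Z\le1,\qquad \Pro(Z>\E Z+r)\le e^{-r^2/2}\quad(r\ge0).
\end{equation}
The second is Gaussian integration by parts \cite[Section 7.2]{Ver}. Let $U,V$ be independent centered Gaussian vectors, let $W_s=\sqrt s\,U+\sqrt{1-s}\,V$, and let $F$ be a $C^2$ function with bounded first and second derivatives. Then, for $0<s<1$,
\begin{equation}\label{ibp}
\frac{d}{ds}\E F(W_s)=\frac12\E\operatorname{tr}\big[(\operatorname{Cov}U-\operatorname{Cov}V)\,\nabla^2F(W_s)\big].
\end{equation}

\subsection{Key lemma for Lipschitz functions}

\begin{lemma}\label{key}
Let $X\in\R^{n\times p}$ have i.i.d.\ $\mathcal N(0,1)$ entries, let $S\subset\Bc^p$ be nonempty, and let $r\ge0$. Let $\psi:\R^n\to\R$ be $1$-Lipschitz, with $\psi(\lambda q)=\lambda\psi(q)$ for $\lambda\ge0$. With probability at least $1-e^{-r^2/2}$,
\[
\psi(Xv)\le\|v\|\E\psi(g)+\omega(S)+\tfrac12+r\qquad\text{for all }v\in S.
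\]
\end{lemma}

\begin{proof}
Take $X,g,z$ and a standard normal scalar $\xi$ to be independent. We claim that for $v_1,\dots,v_N\in S$, real constants $c_i$, and every $1$-Lipschitz $\psi$, homogeneous or not,
\begin{equation}\label{comp}
\E\max_i\big\{\psi(Xv_i)+\|v_i\|\xi-c_i\big\}\le\E\max_i\big\{\psi(\|v_i\|g)+\ip z{v_i}-c_i\big\}.
\end{equation}
Mollification approximates $\psi$ uniformly, so in proving this we may assume that $\psi$ is smooth, with $\|\nabla\psi\|\le1$ and bounded Hessian. For $\beta>0$, apply \eqref{ibp} to
\[
U=(Xv_i,\ \|v_i\|\xi)_{i\le N},\qquad V=(\|v_i\|g,\ \ip z{v_i})_{i\le N},\qquad
F\big((q_i,\ell_i)_{i\le N}\big)=\frac1\beta\log\sum_ie^{\beta(\psi(q_i)+\ell_i-c_i)}.
\]
The $(i,j)$ block of $\operatorname{Cov}U-\operatorname{Cov}V$ is $K_{ij}\operatorname{diag}(-I_n,1)$, where
\[
K_{ij}=\|v_i\|\|v_j\|-\ip{v_i}{v_j}\ge0,\qquad K_{ii}=0.
\]
For $i\ne j$, the $(i,j)$ block of $\nabla^2F$ is $-\beta\pi_i\pi_j\,(\nabla\psi(q_i),1)(\nabla\psi(q_j),1)^T$, where $\pi_i=\partial F/\partial\ell_i>0$. Evaluating at $W_s$, we get
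\[
\frac d{ds}\E F(W_s)=-\frac\beta2\sum_{i\ne j}K_{ij}\,\E\Big[\pi_i\pi_j\big(1-\ip{\nabla\psi(q_i)}{\nabla\psi(q_j)}\big)\Big]\le0 .
\]
Hence $\E F(U)\le\E F(V)$. Since $F$ is within $\beta^{-1}\log N$ of the maximum, letting $\beta\to\infty$ proves \eqref{comp}.

Return to homogeneous $\psi$, and take $m=\E\psi(g)$ and $c_i=m\|v_i\|$. By Jensen's inequality, deleting the terms $\|v_i\|\xi$ does not increase the left side of \eqref{comp}. The right side is at most $\omega(S)+\E(\psi(g)-m)_+$, and $\E(\psi(g)-m)_+=\frac12\E|\psi(g)-m|\le\frac12$ by \eqref{conc}. Monotone convergence along a dense sequence in $S$ now shows that
\[
Z=\sup_{v\in S}\{\psi(Xv)-m\|v\|\}\qquad\text{satisfies}\qquad \E Z\le\omega(S)+\tfrac12 .
\]
As $Z$ is $1$-Lipschitz in $X$ for the Frobenius norm, \eqref{conc} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

We may assume $t\ge2$, since otherwise $3e^{-t^2/8}>1$. Write
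\[
A=X/b_n,\qquad h_\tau=\theta_\tau-\mu\theta^*,\qquad w=y-\mu X\theta^*,\qquad P=I-\theta^*\theta^{*T},\qquad \delta=\sqrt{n_0/n}.
\]
If $B$ has the $\mathrm{Beta}(\frac{n_0}2,\frac{n-n_0}2)$ distribution, then
\begin{equation}\label{beta}
\frac{\omega+t}{b_n}=\frac{\phi(n_0)}{\phi(n)}=\E\sqrt B\le\sqrt{\E B}=\delta .
\end{equation}
Choose a unit vector $v_0$ with $h_0=\|h_0\|v_0$, and let $T=(\Cc\cap\Bc^p)\cup\{v_0\}$. Since $0\in\Cc$, we have $\omega(T)\le\omega+\E\ip z{v_0}_+\le\omega+\frac12$.

\medskip\noindent\textbf{The good event.}
The sets $\frac12(T+T)$, $\frac12(T-T)$ and $PT$ lie in $\Bc^p$ and have width at most $\omega(T)$. For the first two this follows from the symmetry of $z$. For the third it follows from Jensen's inequality, because $Pz=\E[z\mid Pz]$. Apply Lemma \ref{key} to each set with $r=t-1\ge t/2$, and use \eqref{beta}. Outside an event of probability at most $3e^{-t^2/8}$,
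\begin{align}
\|a\|&\le\|Aa\|+\delta &&\text{for all }a\in\tfrac12(T+T) &&\big(\psi=-\|\cdot\|\big),\label{e1}\\
\|Ad\|&\le\|d\|+\delta &&\text{for all }d\in\tfrac12(T-T) &&\big(\psi=\|\cdot\|\big),\label{e2}\\
\ip w{APu}&\le\delta\|w\| &&\text{for all }u\in T &&\big(\psi=\ip{w}{\cdot}/\|w\|\big).\label{e3}
\end{align}
In \eqref{e3} we may treat $w$ as fixed, because it is a function of $X\theta^*$ and is therefore independent of $XP$. The case $w=0$ is trivial. Finally, $X\theta^*$ is standard Gaussian, so by Definition \ref{defprob}, outside a further event of probability at most $p(\eta)$,
\begin{equation}\label{e4}
\|w\|\le\eta b_n\sigma,\qquad |\ip w{A\theta^*}|\le\eta b_n\gamma/\sqrt n .
\end{equation}
The rest of the proof is deterministic and assumes \eqref{e1}--\eqref{e4}.

\medskip\noindent\textbf{The rate and the noise.}
Let $u,v\in T$. Put $a=\frac{u+v}2$, $d=\frac{u-v}2$ and $\epsilon=\sqrt2\,\delta\in(0,\frac12]$, so that $\delta^2/\epsilon=\epsilon/2$. Square \eqref{e1} and \eqref{e2}, and use Cauchy--Schwarz in the form $\frac{(x+\delta)^2}{\lambda+\epsilon}\le\frac{x^2}{\lambda}+\frac{\delta^2}{\epsilon}$, with $\lambda=1-\epsilon$ and $\lambda=1$ respectively. This gives
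\[
\|Aa\|^2\ge(1-\epsilon)\big(\|a\|^2-\tfrac\epsilon2\big),\qquad \|Ad\|^2\le(1+\epsilon)\big(\|d\|^2+\tfrac\epsilon2\big).
\]
Since $\|a\|^2+\|d\|^2\le1$, it follows that
\begin{equation}\label{rate}
\ip uv-\ip{Au}{Av}=\|a\|^2-\|d\|^2-\|Aa\|^2+\|Ad\|^2\le\epsilon\big(\|a\|^2+\|d\|^2+1\big)\le\sqrt8\,\delta .
\end{equation}
Also, writing $u=Pu+\ip u{\theta^*}\theta^*$ and using \eqref{e3} and \eqref{e4},
\begin{equation}\label{noise}
\frac{\ip w{Au}}{b_n}\le\frac{\delta\|w\|+|\ip w{A\theta^*}|}{b_n}\le\frac{\eta(\sigma\sqrt{n_0}+\gamma)}{\sqrt n}.
\end{equation}

\medskip\noindent\textbf{One iteration.}
By \eqref{PGD}, $h_{\tau+1}$ is a nearest point of $\Dc=\Kc-\mu\theta^*$ to
\[
\tilde h=h_\tau-A^TAh_\tau+A^Tw/b_n .
\]
Let $\chi(\lambda)=\|\lambda h_{\tau+1}-\tilde h\|^2$. Since $0\in\Dc$, we have $\chi(1)\le\chi(0)$. If $\Rc$ is convex, then $\Dc$ contains the segment from $0$ to $h_{\tau+1}$, so $\chi'(1)\le0$. When expanded, these two inequalities read
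\[
\|h_{\tau+1}\|^2\le\kappa\ip{h_{\tau+1}}{\tilde h},
\]
with $\kappa=2$ and $\kappa=1$ respectively.

Every $h_k$ with $k\ge1$ lies in $\Dc\subset\Cc$, and $v_0\in T$. We can therefore write $h_{\tau+1}=\|h_{\tau+1}\|u$ and $h_\tau=\|h_\tau\|v$ with $u,v\in T$. If $h_{\tau+1}\ne0$, divide by its norm and apply \eqref{rate} and \eqref{noise}:
\[
\|h_{\tau+1}\|\le\kappa\Big[\big(\ip uv-\ip{Au}{Av}\big)\|h_\tau\|+\frac{\ip w{Au}}{b_n}\Big]\le\rho\|h_\tau\|+\kappa\,\frac{\eta(\sigma\sqrt{n_0}+\gamma)}{\sqrt n}.
\]
The resulting bound is trivial if $h_{\tau+1}=0$. Induction on $\tau$ gives \eqref{bound}. \qed

\begin{thebibliography}{99}
\small
\bibitem{ABC} P. Abdalla, R. Balan and J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075, 2026.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

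\bibitem{Cha} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

\bibitem{Fou} S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.} 49, 2011.

\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1317, Springer, 1988.

\bibitem{Kha} B. Khaoulani. A Gordon--Chevet type inequality. arXiv:math/9201231, 1992.

\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.

\bibitem{OS} S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. arXiv:1610.07108, 2016.

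\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. In \emph{Advances in Neural Information Processing Systems} 28, 2015.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
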